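\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\rd}{{\rm d}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dbar}{\bar\partial}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\allowdisplaybreaks

\begin{document}

\title{Fee-Equivalent Block Times in a Priority Queue with Bulk Service on Blockchains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the M/G\textsuperscript{$K$}/1 priority queue model of a blockchain, the distribution of the block generation time $B$ determines what users bid. This paper asks whether the bids determine that distribution. We fix the block capacity $K$ and the mean of $B$, and assume finite variance. Two distributions are called fee-equivalent if they give the same expected queue length at every load, and hence the same expected waiting times and equilibrium bids. For $K\ge2$, a distribution with $\bbP(B\le t)=o(t^K)$ as $t\to0$, such as one with a mining gap, is equivalent to no other. For every $K\ge7$, however, each total variation neighborhood of the exponential distribution contains uncountably many mutually equivalent distributions with positive densities. Both results carry over to the mean waiting time of the E$_K$/G/1 queue as a function of the arrival rate.

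\vspace{3mm}
\noindent
{\sc Keywords:} Queueing; Blockchain; Transaction fees; M/G\textsuperscript{$K$}/1 queue; Inverse problem
\end{abstract}

\section{Introduction}\label{sec:intro}

Users of a public blockchain pay for priority. Each block confirms the $K$ pending transactions with the highest fees, so the value of priority depends on how regularly blocks appear. \citet{seo2026} describe this market as an M/G\textsuperscript{$K$}/1 priority queue and compute the equilibrium bids for a general distribution of the block generation time $B$. They compare gamma distributions and mining gaps numerically, and every change they try moves the fees. It is natural to ask whether this must be so. Can two block distributions with the same mean give every user the same fee and the same expected waiting time, whatever the load and whatever the population of users? A protocol could switch between two such distributions with no effect on its fee market.

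For $K=1$ the answer is yes, because only the first two moments of $B$ matter. For $K\ge2$ the expected queue length contains a sum over $K-1$ complex roots, which depend on the whole distribution. One function is observed and one function is unknown, so uniqueness may be expected.

We show that the answer depends on the likelihood of very short block times. Throughout, $K$ and the mean are fixed and variances are finite. If $K\ge2$ and $\bbP(B\le t)=o(t^K)$, then the bids of any interval of user types, at a single known load and cost distribution, determine the distribution of $B$ (Propositions~\ref{prop-equiv} and~\ref{prop-unique}). This covers every mining gap, however short. Uniqueness also holds when $K=2$, and for all $K\ge2$ within a class of analytic densities that contains the gamma family. In general it fails. For every $K\ge7$ there are uncountable families of distributions, arbitrarily close in total variation to the exponential distribution of Bitcoin, whose members have exactly the same fees and expected waiting times (Proposition~\ref{prop-main}). To our knowledge, the question has not been studied before for any $K\ge2$. The related literature is as follows.

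\medskip\noindent
{\bf Queueing approach.} The expression of the mean queue length through roots goes back to \citet{bailey1954}; see also \citet{chaudhry1983}. \citet{adan2006} justify the root count without exponential moments, and \citet{oblakova2019} replace the roots by a contour integral. These works solve the forward problem, in which the service distribution is given.

\medskip\noindent
{\bf Transaction fees.} \citet{huberman2021} derive equilibrium fees for exponential block times. \citet{aronoff2026} estimate delay as a function of priority from mempool data. Block times cease to be exponential when miners leave their rigs idle after a block, a possibility studied by \citet{carlsten2016} and \citet{kim2026}.

\medskip\noindent
{\bf Inverse problems.} \citet{ross1970} identifies the input distributions of a GI/G/$k$ queue from observation of the queueing process, and \citet{baccelli2009} treat inverse problems based on probing. \citet{chaumont2020} and \citet{kwasnicki2020} study the recovery of a random walk from its upward space-time Wiener--Hopf factor. Our data are of a different kind, namely a single mean at each load.

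\medskip
The closest work is \citet{seo2026}, whose model and bidding formula we adopt. They recover users' costs from fees when the block distribution is known, whereas we hold the costs fixed and vary the block distribution. Our construction uses three standard devices: the inversion of difference operators by Laplace integrals, the correction of a cutoff by a $\dbar$-equation, and the Lyapunov--Schmidt reduction. What makes them work here is a geometric property of the roots, given in Lemmas~\ref{lem-cross} and~\ref{lem-gap}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:analysis} continues the queue length analytically to unstable loads, and Section~\ref{sec:bidding} uses this to prove uniqueness. Section~\ref{sec:twins} constructs the equivalent distributions. Section~\ref{sec:app} gives applications and Section~\ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}

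Transactions arrive according to a Poisson process of rate $\lambda$. The times between blocks are independent copies of $B$, and a block removes up to $K$ transactions in decreasing order of bids. By a \emph{block distribution} we mean a distribution on $(0,\infty)$ with finite variance. We write $\mu=\bbE[B]$, $\beta(s)=\bbE[e^{-sB}]$ and $\rho=\lambda\mu/K$. For $\rho<1$, let $Q(\rho)$ be the time-average number of pending transactions.

Users do not observe the queue. A user with delay cost $c$ minimizes the bid plus $c$ times the expected waiting time. The costs have a distribution function $F=1-\bar F$ that is continuous and strictly increasing on $[0,\infty)$. If the total load is $\bar\rho<1$, this user is preceded by the load $\bar\rho\bar F(c)$. The expected waiting time behind a load $\rho$ and the equilibrium bid are \citep[Section~4]{seo2026}
\begin{equation}\label{eq-bid}
\bW(\rho)=\frac{\mu}{K}Q'(\rho),\qquad
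\bb(c)=-c\,\bW(\bar\rho\bar F(c))+\int_0^c\bW(\bar\rho\bar F(u))\,\rd u .
\end{equation}

We compare two block distributions with the same $K$ and $\mu$, and mark the quantities of the second with a tilde. They are \emph{fee-equivalent} if $Q=\tilde Q$ on $(0,1)$. By \eqref{eq-bid}, they then give the same expected waiting times and bids for every $F$ and $\bar\rho$. Throughout, $\omega=e^{2\pi i/K}$.

\section{Steady State Analysis}\label{sec:analysis}

\subsection{Expected Queue Length}

Let $A$ be the number of arrivals between two blocks, and put
$$
D(z)=z^K-\bbE[z^A]=z^K-\beta(\lambda(1-z)).
$$
The following facts are classical. They are derived in Section~3 of \citet{seo2026}, and the root count of \citet{adan2006} removes the need for an exponential moment.

\begin{lem}[\citealp{bailey1954,chaudhry1983}]\label{lem-known}
Let $\rho<1$, and let $N$ be the stationary queue length just before a block. Then $D$ has exactly $K-1$ zeros $z_1,\ldots,z_{K-1}$ in $|z|<1$, counted with multiplicity, and its only zero on $|z|=1$ is $1$. The $z_j$ are the zeros of the polynomial $\sum_{n=0}^{K-1}\bbP(N\le n)z^n$, and
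\begin{equation}\label{eq-Q}
Q(\rho)=\frac{K\rho\,\bbE[B^2]/\mu^2-(K-1)}{2(1-\rho)}+\sum_{j=1}^{K-1}\frac1{1-z_j}.
\end{equation}
\end{lem}

\subsection{Continuation to Unstable Loads}

The queue has no steady state for $\rho\ge1$, but the sum in \eqref{eq-Q} continues analytically to such loads. Its size as $\lambda\to\infty$ measures the likelihood of short block times.

\begin{lem}\label{lem-cont}
Let $K\ge2$ and $\lambda>0$, and let $z_0\in(0,1]$ be the smallest positive zero of $D$. Then $D$ has exactly $K-1$ zeros $z_1,\ldots,z_{K-1}$ in $|z|<z_0$, and
$$
\Phi(\lambda)=\sum_{j=1}^{K-1}\frac{z_j}{1-z_j}
$$
is real analytic on $(0,\infty)$. Moreover, $z_0\to0$ as $\lambda\to\infty$, and for $\rho>1$,
\begin{equation}\label{eq-size}
\frac{e^{-K}}{K}\,z_0\le|\Phi(\lambda)|\le\frac{Kz_0}{1-z_0}.
\end{equation}
\end{lem}

\begin{proof}
The function $t\mapsto\bbE[e^{t(A-K)}]$ is strictly convex on $t\le0$ and tends to infinity as $t\to-\infty$. At $t=0$ it has value $1$ and slope $K(\rho-1)$. Hence $z_0=1$ if $\rho\le1$. If $\rho>1$, then $z_0<1$ and the slope at $\log z_0$ is negative. In both cases $D<0$ on $(0,z_0)$ and $D>0$ on $(z_0,1)$. It follows that $z_0$ is continuous in $\lambda$, and that $z_0\to0$ because $\beta(\infty)=0$.

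For $\rho>1$, we write
$$
z_0^{-K}D(z_0z)=z^K-\hat\beta(\lambda z_0(1-z)),\qquad \hat\beta(s)=z_0^{-K}\beta(s+\lambda(1-z_0)).
$$
This is the function $D$ of a queue with arrival rate $\lambda z_0$ and an exponentially tilted block distribution. The negative slope says that its load is less than one, so Lemma~\ref{lem-known} gives the number of zeros. Let $\hat N$ and $\hat A$ refer to this queue and put $a_n=\bbP(\hat N\le n)$. The $z_j$ are the zeros of $\sum_{n<K}a_n(z/z_0)^n$. Its logarithmic derivative at $z=1$ yields
$$
-\Phi(\lambda)=\frac{\sum_{n<K}(K-1-n)a_nz_0^{K-1-n}}{\sum_{n<K}a_nz_0^{K-1-n}}\ge\frac{a_{K-2}}{Ka_{K-1}}\,z_0 .
$$
By Jensen's inequality, $a_{K-2}\ge a_0=\bbP(\hat N\le K)\bbP(\hat A=0)\ge a_{K-1}e^{-K}$. This proves the lower bound in \eqref{eq-size}. The upper bound follows from $|z_j|<z_0$.

Next consider $\rho=1$, and let $v>0$ be the variance of $A$ at this load. As $(z,\rho)\to(1,1)$ with $|z|\le1$,
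$$
D(z)=K(1-\rho)(z-1)-\tfrac12(v+o(1))(z-1)^2 .
$$
For $\rho<1$, a zero $z\ne1$ close to $1$ would thus have $\Re z>1$, which is impossible. Elsewhere on the unit circle, $D\neq0$ at every load. So the $z_j$ stay in a compact subset of the open disc as $\rho\uparrow1$, and Hurwitz's theorem gives exactly $K-1$ zeros at $\rho=1$.

Finally, fix any $\lambda$ and choose $r$ with $\max_{j\ge1}|z_j|<r<z_0$. For nearby arrival rates, $\Phi=\frac1{2\pi i}\oint_{|z|=r}\frac{z}{1-z}\frac{D'(z)}{D(z)}\rd z$, which is analytic in $\lambda$.
\end{proof}

\section{Identification from Strategic Bidding}\label{sec:bidding}

We first show that a small part of one bidding function carries all the information in $Q$. For $K=1$ we put $\Phi=0$.

\begin{prop}\label{prop-equiv}
For two block distributions with the same $K$ and $\mu$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] For some $F$ and $\bar\rho$, the bids $\bb$ and $\tilde\bb$ agree on an open interval of costs.
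\item[\rm(ii)] $\bbE[B^2]=\bbE[\tilde B^2]$, and $\Phi=\tilde\Phi$ on $(0,\infty)$.
\item[\rm(iii)] The distributions are fee-equivalent.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq-Q} and \eqref{eq-bid}, (ii) implies (iii) and (iii) implies (i). Assume (i) and put $d(c)=(\bW-\tilde\bW)(\bar\rho\bar F(c))$. Then $c\,d(c)=\int_0^cd(u)\rd u$ on an interval, so $d$ is constant there. Thus $Q-\tilde Q$ is affine on an interval, and by analyticity on $(0,1)$. In particular it is bounded as $\rho\uparrow1$, so the second moments agree by \eqref{eq-Q} and Lemma~\ref{lem-cont}. Now $\Phi-\tilde\Phi$ is affine on $(0,\infty)$ and tends to zero at infinity. Hence it vanishes.
\end{proof}

For large $\lambda$, the points $\lambda(1-z_j)$ lie around $\lambda$ near all but one of the vertices of a regular polygon. The missing vertex gives the following estimate.

\begin{lem}\label{lem-local}
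Let $K\ge2$, and let $\Delta=\tilde\beta-\beta$ for two fee-equivalent distributions. Let $r=r(\lambda)\in(0,\lambda/2]$, and suppose that both transforms satisfy $\beta(\lambda-r)=O(\beta(\lambda))$ and $\beta(\lambda)=o((r/\lambda)^K)$ as $\lambda\to\infty$. Then
$$
|\Delta(\lambda)|\le o(1)\max_{|s-\lambda|\le r}|\Delta(s)| .
$$
\end{lem}

\begin{proof}
Denote the maximum by $M$. For $t\in[0,1]$, let $\Phi_t$ belong to the mixture with transform $\beta_t=\beta+t\Delta$. With $z=r\zeta/\lambda$, its equation $D(z)=0$ becomes
$$
\zeta^K=f_t(\zeta),\qquad f_t(\zeta)=(\lambda/r)^K\beta_t(\lambda-r\zeta).
$$
Put $\eta_t=f_t(0)^{1/K}$. Uniformly in $t$, we have $\eta_t\to0$ and $f_t=O(\eta_t^K)$ on $|\zeta|\le1$. Hence $f_t'=O(\eta_t^K)$ and $f_t=\eta_t^K(1+O(\zeta))$ on $|\zeta|\le1/2$. By Rouch\'e's theorem there are $K$ roots in the unit disc. They are the fixed points near zero of $\omega^jf_t^{1/K}$, so that
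$$
\zeta_j=\omega^j\eta_t(1+O(\eta_t)),\qquad j=0,\ldots,K-1 .
$$
The root $\zeta_0$ is positive and corresponds to $z_0$. The others therefore correspond to $z_1,\ldots,z_{K-1}$. Implicit differentiation gives
$$
\frac{\partial\Phi_t}{\partial t}
=\sum_{j=1}^{K-1}\frac{(\lambda/r)^{K-1}\Delta(\lambda-r\zeta_j)}{(1-z_j)^2\big(K\zeta_j^{K-1}-f_t'(\zeta_j)\big)}
=\frac{(\lambda/r)^{K-1}}{K\eta_t^{K-1}}\big(-\Delta(\lambda)+O(\eta_tM)\big).
$$
Here we used $\Delta(\lambda-r\zeta_j)=\Delta(\lambda)+O(\eta_tM)$ and $\sum_{j=1}^{K-1}\omega^j=-1$. The factor in front is positive, and the integral over $t$ is $\tilde\Phi-\Phi=0$ by Proposition~\ref{prop-equiv}. The claim follows.
\end{proof}

\begin{lem}\label{lem-peak}
Let $\Delta\not\equiv0$ be bounded and analytic on $\Re s>0$. Then there are real $\lambda_n\to\infty$ and a constant $C$ such that $\max_{|s-\lambda_n|\le1}|\Delta(s)|\le C|\Delta(\lambda_n)|$.
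\end{lem}

\begin{proof}
We may assume $|\Delta|\le1$. Suppose that $\Delta$ decays faster than every exponential on the positive axis. By the Phragm\'en--Lindel\"of principle, $e^{ms}\Delta(s+1)$ is then bounded in both quadrants, and hence bounded by $1$ in the half-plane. Letting $m\to\infty$ gives $\Delta\equiv0$. Therefore $|\Delta(x)|\ge e^{-C_0x}$ for some $C_0$ and arbitrarily large $x$.

For such $x$, put $n=\lfloor x\rfloor$ and
$$
M_n(\theta)=\sup_{\arg s=\theta}\big|(s/n)^ne^{-s}\Delta(s)\big| .
$$
Then $M_n(0)\ge e^{-C_1n}$ for a constant $C_1$, and $M_n(\theta)\le(\sqrt2/e)^n\le1$ for $|\theta|\le\pi/4$. The three lines theorem in the variable $\log s$ gives
$$
M_n(\theta)\le M_n(0)^{1-4|\theta|/\pi}\le M_n(0)\,e^{4C_1n|\theta|/\pi}.
$$
The supremum $M_n(0)$ is attained at some $\lambda_n$, and necessarily $\lambda_n\ge e^{-C_1}n$. On the disc $|s-\lambda_n|\le1$, we thus have $\arg s=O(1/n)$, and $|s^ne^{-s}|$ varies by a bounded factor. This proves the lemma.
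\end{proof}

\begin{prop}\label{prop-unique}
Let $K\ge2$. Two fee-equivalent block distributions coincide in each of the following cases.
\begin{enumerate}
\item[\rm(a)] At least one of them satisfies $\bbP(B\le t)=o(t^K)$ as $t\downarrow0$.
\item[\rm(b)] Each has a density of the form $t^{\alpha-1}p(t)$, with $\alpha>0$ and $p$ real analytic on $[0,\infty)$. Here $\alpha$ and $p$ may differ between the two.
\item[\rm(c)] $K=2$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) We have $\beta(\lambda)=\lambda\int_0^\infty e^{-\lambda t}\bbP(B\le t)\rd t=o(\lambda^{-K})$. Since $z_0\to0$ and $z_0^K=\beta(\lambda(1-z_0))$, we get $z_0=o(1/\lambda)$. By $\Phi=\tilde\Phi$ and \eqref{eq-size}, also $\tilde z_0=o(1/\lambda)$. Thus $\tilde\beta(\lambda)\le\tilde z_0^K=o(\lambda^{-K})$. Laplace transforms are log-convex, so $\beta(\lambda-1)/\beta(\lambda)$ is nonincreasing, and likewise for $\tilde\beta$. Lemma~\ref{lem-local} applies with $r=1$, and it contradicts Lemma~\ref{lem-peak} unless $\Delta\equiv0$.

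(b) By Watson's lemma, $\beta$ and $\tilde\beta$ have nonzero asymptotic expansions in negative powers of $s$ on $|\arg s|\le\pi/4$. So Lemma~\ref{lem-local} applies with $r=\lambda/2$. If the expansions differed, then $\Delta(s)\sim Cs^{-m}$ on this sector with $C\ne0$, contrary to that lemma. Hence the densities have the same series at zero, and by analyticity they are equal.

(c) Here $\Phi$ determines the single root $z_1\in(-1,0)$. We have $\beta(\lambda(1-z_1))=z_1^2$, and $\lambda(1-z_1)$ takes every positive value.
\end{proof}

\section{Distinct Block Distributions with Identical Fees}\label{sec:twins}

The next proposition is our main result.

\begin{prop}\label{prop-main}
Let $K\ge7$ and $0<\alpha<1$, and let $n\ge2$ be an integer. Every total variation neighborhood of the gamma distribution with shape $\alpha$ and mean $\mu$ contains uncountably many mutually fee-equivalent block distributions. They have positive continuous densities on $(0,\infty)$ and the same first $n$ moments as that gamma distribution.

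Consequently, for $K\ge7$, every total variation neighborhood of the exponential distribution with mean $\mu$ contains uncountably many mutually fee-equivalent block distributions with mean $\mu$ and positive densities.
\end{prop}

The second statement follows from the first by taking $\alpha$ close to $1$. The rest of this section proves the first.

The idea is as follows. Each root $z_j$ evaluates $\beta$ at the point $\lambda(1-z_j)$. Let $\lambda$ range over the complex region in which all these points lie in the closed right half-plane. We show that no point $s\ne0$ of the imaginary axis is reached by two roots. When $K\ge7$, the root that reaches the axis near zero differs from the one that reaches it near infinity. Between them lies a stretch that no root reaches. We place poles of $\beta$ just behind this stretch, and cancel their effect on $Q$ by singularities behind the rest of the axis.

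We choose the unit of time so that the gamma distribution has transform $\beta_0(s)=(1+s)^{-\alpha}$. Put $\gamma=\alpha/K<1/7$. The indices $j$ and $l$ range over $1,\ldots,K-1$.

\subsection{Geometry of the Roots}

With $x=\log s$, define
$$
\zeta_j=\omega^j(1+s)^{-\gamma},\qquad L_j(x)=x-\log(1-\zeta_j).
$$
Then $\zeta_j$ solves $z^K=\beta_0(\lambda(1-z))$ when $\log\lambda=L_j(x)$. On the strip $|\Im x|\le2\pi/3$, the argument of $\zeta_j$ has distance at least $4\pi/(3K)$ from $2\pi\mathbb Z$. Hence $|1/\zeta_j-1|\ge\sin(4\pi/(3K))\ge8/(3K)$. Since also $|s/(1+s)|\le2/\sqrt3$, we get
\begin{equation}\label{eq-Lprime}
L_j'(x)=1-\gamma\,\frac{\zeta_j}{1-\zeta_j}\,\frac{s}{1+s},\qquad |L_j'(x)-1|<\frac12 .
\end{equation}
So $L_j$ is univalent on this strip. It maps the two edges of $\Sigma=\{|\Im x|\le\pi/2\}$ onto smooth graphs over the real axis, and $\Sigma$ onto the region between them. That region contains the real axis, because $|\arg(1-\zeta_j)|<\pi/2$ on $\Sigma$. Let $H_j:\bbR\to\bbR$ be the function whose graph is the image of the lower edge.

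\begin{lem}\label{lem-cross}
If $x\in\partial\Sigma$, then $L_j(x)\in\bigcap_lL_l(\Sigma)$ for at most one $j$.
\end{lem}

\begin{proof}
By symmetry we take $x$ on the lower edge, where $s=-iv$ with $v>0$. Suppose that $j\neq l$ and that both $L_j(x)$ and $L_l(x)$ lie in the intersection. They are distinct points of the graph of $\max_mH_m$, say with $\Re L_l(x)<\Re L_j(x)$. The function $H_l-H_j$ is nonnegative at the first abscissa and nonpositive at the second. So it has a zero in this closed interval at which $H_l'\le H_j'$. Let $\log\lambda$ be the common point of the two graphs there. It is reached by $L_j$ at $s=-iv_1$ and by $L_l$ at $s=-iv_2$, where $v_1\le v\le v_2$ and $v_1<v_2$. We obtain a contradiction by showing that $H_l'>H_j'$ at this point.

Write $\lambda=-i|\lambda|e^{i\varphi}$ with $|\varphi|<\pi/2$, and put $d_m=v_m/|\lambda|$. The two values of $\zeta$ are $1-d_me^{-i\varphi}$. Their moduli give
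\begin{equation}\label{eq-mod}
1-(1+v_m^2)^{-\gamma}=d_m(2\cos\varphi-d_m),\qquad m=1,2 .
\end{equation}

First we bound $v_1v_2$ from below. Let $\Theta(t)=(\frac53+t)(1-(1+t)^{-\gamma})/t$. The function $t^2\Theta'(t)$ vanishes at zero and has derivative
$$
\gamma t(1+t)^{-\gamma-2}\big[2(1+t)-(1+\gamma)(\tfrac53+t)\big]>0 .
$$
So $\Theta$ is increasing. By \eqref{eq-mod}, the quantity $\Theta(v_m^2)\,v_m/(\frac53+v_m^2)=(2\cos\varphi-d_m)/|\lambda|$ is larger for $m=1$ than for $m=2$. Thus $v_1/(\frac53+v_1^2)>v_2/(\frac53+v_2^2)$, which means $v_1v_2>5/3$.

Next we bound $\varphi$. The left side of \eqref{eq-mod} increases with $m$, so $d_1<\cos\varphi$. Hence $\zeta=1-d_1e^{-i\varphi}$ has positive real part. Along the lower edge, $\arg\zeta_j$ avoids zero and varies by less than $\pi/(2K)$. If $\Im\zeta\le0$, it would stay in $(-\pi,0)$. This would give $H_j<-\pi/2<H_1$ everywhere, contrary to the choice of $j$. Therefore $\varphi>0$ and $2\pi/K\le\arg\zeta<\pi/2$. Since $1-|\zeta|^2>d_1\cos\varphi$ and $\Im\zeta=d_1\sin\varphi$,
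$$
\cot\varphi<\frac{|\zeta|^{-1}-|\zeta|}{\sin(2\pi/K)}\le\frac{\gamma v_1}{\sin(2\pi/K)}<\frac{v_1}5 .
$$
The middle step is $2\sinh(\gamma X)\le2\gamma\sinh X\le\gamma v_1$ for $X=\frac12\log(1+v_1^2)$, and the last uses $K\sin(2\pi/K)>5$. Together, the two bounds give
\begin{equation}\label{eq-key}
(v_1+v_2)\cot\varphi<\tfrac25v_1v_2<v_1v_2-1 .
\end{equation}

Finally, put $\kappa=\gamma(1+\lambda)/(1+\gamma)=\kappa_1-i\kappa_2$. Then $\kappa_1>0$ and $\kappa_2<\kappa_1\cot\varphi$. At both parameter values, \eqref{eq-Lprime} reads $L'=(1+\gamma)(1-\kappa/(1-iv_m))$. The slopes of the two graphs are therefore
$$
\frac{\kappa_2-\kappa_1v_m}{1+v_m^2-\kappa_1-\kappa_2v_m},\qquad m=1,2,
$$
with positive denominators. The second slope minus the first has the sign of
$$
(v_2-v_1)\big[\kappa_1(v_1v_2-1)-\kappa_2(v_1+v_2)+|\kappa|^2\big],
$$
which is positive by \eqref{eq-key}.
\end{proof}

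The displacements $L_j(x)-x$ tend to zero as $s\to\infty$. We pass to a coordinate in which they have nonzero limits at both ends:
$$
\xi=\Xi(x)=p+\log(1-e^{-p}),\qquad p=e^{\gamma x}=s^\gamma .
$$
For $|\Im x|<3\pi$ we have $|\arg p|<3\pi/7$, and $\rd\xi/\rd p=1/(1-e^{-p})$ has positive real part. So $\Xi$ is univalent there, and $|\Xi'|$ is comparable to $1+|p|$. We have $\xi=\gamma x+O(|p|)$ at the \emph{left end} $\Re x\to-\infty$, and $\xi=p+O(|e^{-p}|)$ at the \emph{right end} $\Re x\to\infty$. The signs $-$ and $+$ will refer to these ends. From now on $x$, $s$, $p$ and $\zeta_j$ are functions of $\xi$.

Let $U_0=\Xi(\Sigma)$. For a small $\delta>0$ and $1\le m\le10$, let $U_m$ be the open $m\delta$-neighborhood of $U_0$. For small $u\in\mathbb C$, put
$$
\tau_j(\xi,u)=\Xi\big(x-\log(1-(1+u)\zeta_j)\big).
$$
On a neighborhood of $U_0\times\{0\}$ of fixed width, the expansions of $\Xi$ give
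\begin{equation}\label{eq-tau}
\tau_j(\xi,u)-\xi=
\begin{cases}
-\gamma\log(1-(1+u)\omega^j)+O(1/|\xi|)&\text{at the left end},\\
\gamma(1+u)\omega^j+O(1/|\xi|)&\text{at the right end}.
\end{cases}
\end{equation}
So $\tau_j-\xi$ is bounded, as are its derivatives by Cauchy's estimates. By \eqref{eq-Lprime} and the size of $\Xi'$, both $|\partial_\xi\tau_j|$ and $|\partial_u\tau_j|$ are bounded away from zero. We abbreviate the univalent map $\tau_j(\cdot,0)$ to $\tau_j$, call its inverse $\sigma_j$, and define
$$
\Omega_m=\bigcap_j\tau_j(U_m).
$$
Then $\bbR\subset\Omega_0$, and $\Omega_{m+1}$ contains a neighborhood of $\Omega_m$ of fixed width. By \eqref{eq-tau},
\begin{equation}\label{eq-sigma}
\sigma_j(y)=y+\ell_j^\pm+O(1/|y|),\qquad \ell_j^-=\gamma\log(1-\omega^j),\quad \ell_j^+=-\gamma\omega^j .
\end{equation}

The boundary of $U_0$ has four asymptotes: $\Im\xi=\pm\gamma\pi/2$ on the left and $\arg\xi=\pm\gamma\pi/2$ on the right. We write each as $\Re(\bar\nu\xi)=d_\nu$, with outer unit normal $\nu$, and put $M_\nu=\max_j\Re(\bar\nu\ell_j^\pm)$ with the sign of its end. Far out at either end, $U_m$ and $\Omega_m$ are described respectively by
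\begin{equation}\label{eq-ends}
\Re(\bar\nu\xi)<d_\nu+m\delta+o(1)\qquad\text{and}\qquad\Re(\bar\nu y)<d_\nu-M_\nu+m\delta+o(1)
\end{equation}
for the two normals of that end. For the lower left and lower right asymptotes, $\Re(\bar\nu\ell_j^\pm)$ equals
$$
\gamma\Big(\frac\pi2-\frac{\pi j}K\Big)\qquad\text{and}\qquad\gamma\sin\Big(\frac{2\pi j}K+\frac{\gamma\pi}2\Big),
$$
respectively. The first is largest at $j=1$. The second is largest at the integer nearest to $(K-\alpha)/4$. This integer is unique because $\alpha\notin\mathbb Z$, and it is \emph{at least $2$ because $K\ge7$}. Thus each asymptote has a unique maximizer, which we call its leading index, and the two lower asymptotes have different ones.

\begin{lem}\label{lem-gap}
There is a point $\xi_*\in\partial U_0$ such that the following hold for all small $\delta$.
\begin{enumerate}
\item[\rm(a)] No point of $U_9\setminus U_0$ is mapped into $\Omega_9$ by two different $\tau_j$.
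\item[\rm(b)] No point of the disc $|\xi-\xi_*|<9\delta$ is mapped into $\Omega_9$ by any $\tau_j$.
\end{enumerate}
\end{lem}

\begin{proof}
The sets $Z_j=\{\xi\in\partial U_0:\tau_j(\xi)\in\Omega_0\}$ are closed, and they are disjoint by Lemma~\ref{lem-cross}. Fix $j$, let $\delta\to0$ along a sequence, and take points $\xi$ within $9\delta$ of $\partial U_0$ with $\tau_j(\xi)\in\Omega_9$. If they converge, the limit is in $Z_j$. If they go to infinity along an asymptote, then \eqref{eq-sigma} and \eqref{eq-ends} give $\Re(\bar\nu\ell_j^\pm)\ge M_\nu$, so $j$ is its leading index. In either case $j$ is determined by the points. This proves (a).

The graph of $\max_jH_j$ lies in $\bigcap_lL_l(\Sigma)$. So $\bigcup_jZ_j$ has points arbitrarily far along both lower asymptotes. By the same argument, those far enough belong to the set with the leading index. Hence two different $Z_j$ meet the lower boundary curve of $U_0$. This curve is connected, so it has a point $\xi_*$ in none of the $Z_j$. The first paragraph now gives (b).
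\end{proof}

We fix such a $\delta$. Let $\xi_0$ be the point at distance $7.5\delta$ from $\xi_*$ along the outer normal. Since $\partial U_0$ is smooth, we may assume that $\xi_0$ has distance $7.5\delta$ from $U_0$.

\subsection{The Linearized Problem}

We look for transforms of the form $\beta=\beta_0(1+g)^K$. Let $g$ be a function on $U_7$ with small $C^1$ norm, not necessarily analytic, and put $Y_j(\xi)=\tau_j(\xi,g(\xi))$. The map $\sigma_j\circ Y_j$ is uniformly $C^1$-close to the identity. So $Y_j$ is a diffeomorphism of $U_6$ onto a set containing $\Omega_5$. With $V(\xi)=1/s$, define on $\Omega_5$
\begin{equation}\label{eq-E}
\cE(g)=\sum_j\cE_j,\qquad \cE_j=\frac{V\circ Y_j^{-1}-V\circ\sigma_j}{V'} .
\end{equation}
We will see in Section~\ref{sec:finish} that, on the real axis, $\cE(g)$ is the change in $\Phi$ up to a fixed factor. Its linearization at $g=0$ is
$$
Tg=\sum_ja_j\cdot(g\circ\sigma_j),\qquad a_j=-\frac{V'\circ\sigma_j}{V'}\,\sigma_j'\,\partial_u\tau_j(\sigma_j,0).
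$$
Up to exponentially small relative errors, $V=e^{-\xi/\gamma}$ at the left end and $V=\xi^{-1/\gamma}$ at the right end. Hence the ratios $V'(\xi)/V'(\tau_j(\xi,u))$ are bounded above and below in modulus, and
\begin{equation}\label{eq-a}
a_j(y)=a_j^\pm+O(1/|y|),\qquad a_j^-=-\frac{\gamma\omega^j}{(1-\omega^j)^2},\quad a_j^+=-\gamma\omega^j .
\end{equation}

We measure perturbations against the weight
$$
w=(1-e^{-p})^{a/\gamma}e^{-bp},\qquad a>n,\quad a\notin\mathbb Z,\quad b>0 .
$$
It has no zeros, it decays exponentially in $|\xi|$, and $w\sim s^a$ as $s\to0$. At the ends it equals $e^{q_\pm\xi}$ up to exponentially small relative errors, where $q_-=a/\gamma$ and $q_+=-b$. Consider
$$
P_\pm(q)=\sum_ja_j^\pm e^{(q+q_\pm)\ell_j^\pm}.
$$
These entire functions have countably many zeros, which move horizontally with $a$ and $b$. None of the normals $\nu$ is horizontal. So we can fix $a$ and $b$ such that $P_\pm$ has no zero on the rays $[0,\infty)\bar\nu$ of its end. Since the leading index is unique,
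\begin{equation}\label{eq-symbol}
|1/P_\pm(q)|+|(1/P_\pm)'(q)|\le Ce^{-M_\nu|q|},\qquad q\in[0,\infty)\bar\nu .
\end{equation}

All function spaces below are real Banach spaces of functions with $f(\bar\xi)=\overline{f(\xi)}$. Our constructions preserve this symmetry, since conjugation exchanges $j$ and $K-j$. Write $\langle\xi\rangle=1+|\xi|$. Let $\cH_\theta(O)$ consist of the analytic functions on $O$ with finite norm $\sup_O\langle\xi\rangle^\theta|f/w|$. The operator $T$ is bounded from $\cH_\theta(U_m)$ to $\cH_\theta(\Omega_m)$. The next lemma inverts it near both ends.

\begin{lem}\label{lem-param}
There is a bounded linear map $S:\cH_{1/2}(\Omega_9)\to\cH_0(U_8)$ such that $I-TS$ is bounded from $\cH_{1/2}(\Omega_9)$ to $\cH_1(\Omega_7)$.
\end{lem}

\begin{proof}
Let $f$ have norm one and put $\hat f=f/w$. Fix an end and a large $x_0$. By \eqref{eq-ends}, $\Omega_9$ contains the unbounded polygon given by $\pm\Re y\ge x_0$ and the two inequalities $\Re(\bar\nu y)\le d_\nu-M_\nu+8.8\delta$. Its positively oriented boundary consists of a vertical segment and two rays $\Gamma_\nu$. Define
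$$
G(\xi)=\sum_\nu\frac1{2\pi i}\int_{\Gamma_\nu}\hat f(\eta)\,G_\nu(\xi-\eta)\,\rd\eta,\qquad
G_\nu(z)=\int_0^{\infty\bar\nu}\frac{e^{qz}}{P_\pm(q)}\,\rd q .
$$
By \eqref{eq-symbol} and one integration by parts, $G_\nu(z)=O(1/\langle z\rangle)$ for $\Re(\bar\nu z)\le M_\nu-0.2\delta$. So $G$ is bounded and analytic on the strip or wedge $O$ given by the two inequalities $\Re(\bar\nu\xi)<d_\nu+8.6\delta$. For $\Re(\bar\nu z)<0$, we have
$$
\sum_ja_j^\pm e^{q_\pm\ell_j^\pm}G_\nu(z+\ell_j^\pm)=\int_0^{\infty\bar\nu}e^{qz}\rd q=-\frac1z .
$$
Cauchy's formula holds for $\hat f$ on the polygon because $\hat f=O(\langle y\rangle^{-1/2})$, and the vertical segment contributes $O(1/|y|)$ to it. Therefore, far out in $\Omega_7$,
\begin{equation}\label{eq-model}
\sum_ja_j^\pm e^{q_\pm\ell_j^\pm}G(y+\ell_j^\pm)=\hat f(y)+O(1/|y|).
\end{equation}

Let $O'=O\cap\{\pm\Re\xi>x_0\}$, and let $J$ be its vertical side, oriented as part of $\partial O'$. For large $x_0$, the set $O'$ contains the part of $U_8$ with $\pm\Re\xi>x_0$, and the endpoints of $J$ have positive distance from $U_8$. The function
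$$
G^\pm(\xi)=G(\xi)\mathbf 1_{O'}(\xi)-\frac1{2\pi i}\int_J\frac{G(\eta)}{\eta-\xi}\,\rd\eta
$$
has no jump across $J$, and it is bounded and analytic on $U_8$. It equals $G+O(1/|\xi|)$ at this end and $O(1/|\xi|)$ at the other. Put $Sf=w(G^-+G^+)$. The derivatives of $G^\pm$ are bounded near $U_7$. So \eqref{eq-sigma}, \eqref{eq-a} and \eqref{eq-model} give $TSf/w=\hat f+O(1/\langle y\rangle)$ on $\Omega_7$.
\end{proof}

\subsection{The Nonlinear Problem}

The map $\cE$ evaluates $g$ at points that depend on $g$, so a direct iteration would lose derivatives. We avoid this by letting $g$ be non-analytic in a thin band outside $U_0$, and prescribing $\dbar g=\partial g/\partial\bar\xi$ there in terms of an analytic unknown $k$. Put $g_0=\varepsilon\Gamma(-a)w$. This term will make the densities positive. Constants below do not depend on $\varepsilon$.

\begin{lem}\label{lem-family}
For all small $\varepsilon>0$, there are uncountably many functions $g$ on $U_7$ with $C^1$ norm $O(\varepsilon)$ and the following properties. They are analytic on $U_1$, distinct on $U_0$, and satisfy $|g-g_0|\le C\varepsilon^2|w|$. The restriction of $\cE(g)$ to $\bbR$ is the same for all of them.
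\end{lem}

\begin{proof}
\emph{Step 1: the $\dbar$-equation.} Let $\chi_0$ be a real, symmetric, smooth function with bounded derivatives, equal to $1$ on $U_2$ and supported in $U_3$. Extend $\chi_j=\chi_0\circ\sigma_j$ by zero and put
$$
\chi=\prod_j\chi_j,\qquad\psi_j=\dbar\chi_j\prod_{l\ne j}\chi_l .
$$
Then $\chi=1$ on $\Omega_2$, $\chi$ is supported in $\Omega_3$, and $\sum_j\psi_j=\dbar\chi$. The support of $\psi_j$ lies in $\Omega_3\setminus\tau_j(U_2)$.

The formula for the derivative of an inverse map and $\dbar Y_j=\partial_u\tau_j\,\dbar g$ give
\begin{equation}\label{eq-beltrami}
(\dbar\cE_j)\circ Y_j=\Lambda_j\,\dbar g,\qquad
\Lambda_j=-\frac{V'(\xi)\,\partial_u\tau_j(\xi,g)}{V'(Y_j)\,\big(|\partial Y_j|^2-|\dbar Y_j|^2\big)} .
\end{equation}
For $k$ in the space $X=\cH_{3/4}(\Omega_4)$, define
$$
\cN(g,k)=\sum_j\Lambda_j^{-1}\cdot(k\psi_j)\circ Y_j .
$$
If $g$ is small and the $l$-th term is nonzero at $\xi$, then $\xi\in U_4\setminus U_1$ and $\tau_l(\xi)\in\Omega_4$. If $\xi=Y_j^{-1}(y)$ with $y\in\Omega_5$, then $\tau_j(\xi)\in\Omega_6$. By Lemma~\ref{lem-gap}(a), only the $j$-th term can be nonzero at such a point. So $\dbar g=\cN(g,k)$ implies $\dbar\cE_j=k\psi_j$ on $\Omega_5$. Summing over $j$, we obtain
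\begin{equation}\label{eq-analytic}
\dbar g=\cN(g,k)\quad\Longrightarrow\quad\cE(g)-\chi k\ \text{ is analytic on }\Omega_5 .
\end{equation}
Likewise $\dbar(a_j\cdot g\circ\sigma_j)=(\Lambda_j^0\,\dbar g)\circ\sigma_j$, where $\Lambda_j^0$ is $\Lambda_j$ at $g=0$. The same argument shows that $Tg-\chi k$ is analytic on $\Omega_9$ whenever $\dbar g=\cN(0,k)$ on $U_9$.

\smallskip
\emph{Step 2: estimates.} Let $C^r_\theta$ consist of the functions on $U_7$ whose H\"older $C^r$ norm within distance $\delta$ of each $\xi$ is at most a constant times $|w(\xi)|\langle\xi\rangle^{-\theta}$. The least constant is the norm. We write $\|g\|$ for the norm in $C_0^{3/2}$ and $\|k\|$ for the norm in $X$. For $f$ supported in the band $U_4\setminus U_1$, let
$$
\cC f(\xi)=\frac{w(\xi)}\pi\iint\frac{f(\eta)}{w(\eta)(\xi-\eta)}\,\rd^2\eta,\qquad\xi\in U_{10}.
$$
Then $\dbar\,\cC f=f$. The band meets each disc of radius $t\ge1$ in area $O(t)$. Hence the integral of $\langle\eta\rangle^{-\theta}|\xi-\eta|^{-1}$ over it is $O(\langle\xi\rangle^{-1/2})$ for $\theta=3/4$, and $O(\langle\xi\rangle^{-1})$ for $\theta=2$. The interior Schauder estimate bounds the $C^{3/2}$ norm of a function on a disc by its supremum and the $C^{1/2}$ norm of its $\dbar$-derivative on a larger disc \citep[see][]{astala2009}. So the maps
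$$
\cC:C^{1/2}_{3/4}\to C^{3/2}_{1/2},\qquad\cC:C^{1/2}_2\to C^{3/2}_1
$$
are bounded on such $f$, and the same bounds hold on $U_9$.

The expression $\cN(g,k)$ is linear in $k$. It is a smooth function of $(\xi,g,\nabla g)$ whose derivatives of each order are $O(\|k\|\,|w|\langle\xi\rangle^{-3/4})$, by Cauchy's estimates for $k$. A difference $g-\tilde g$ contributes a second factor $|w|$, which decays exponentially. Thus, for small $g$ and $\tilde g$,
\begin{equation}\label{eq-Nest}
\|\cN(0,k)\|_{C^{1/2}_{3/4}}\le C\|k\|,\qquad
\|\cN(g,k)-\cN(\tilde g,k)\|_{C^{1/2}_2}\le C\|k\|\,\|g-\tilde g\| .
\end{equation}
We also have, on $\Omega_5$,
\begin{equation}\label{eq-Eest}
\big|(\cE(g)-Tg)-(\cE(\tilde g)-T\tilde g)\big|\le C(\|g\|+\|\tilde g\|)\,\|g-\tilde g\|\,|w|^2 .
\end{equation}
To see this, let $\xi=Y_j^{-1}(y)$, and let $\tilde\xi$ be the corresponding point for $\tilde g$. Solving $y=\tau_j(\xi,u)$ for $\xi$ shows that $\cE_j(y)$ is a uniformly bounded analytic function of $u=g(\xi)$, of the form $a_j(y)u+O(u^2)$. It also shows that $|\xi-\sigma_j(y)|\le C\|g\||w|$ and $|\xi-\tilde\xi|\le C\|g-\tilde g\||w|$. The terms of order $u^2$ and higher therefore satisfy \eqref{eq-Eest}. What remains is $a_j(y)$ times
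$$
\big[(g-\tilde g)(\xi)-(g-\tilde g)(\sigma_j(y))\big]+\big[\tilde g(\xi)-\tilde g(\tilde\xi)\big],
$$
and the mean value inequality bounds both brackets as required.

\smallskip
\emph{Step 3: reduction to finitely many equations.} By Steps 1 and 2, $Rk=T\cC\cN(0,k)-\chi k$ defines a bounded linear map $R:X\to\cH_{1/2}(\Omega_9)$. The restriction map $\cH_1(\Omega_7)\to X$ is compact by Montel's theorem. So, by Lemma~\ref{lem-param},
$$
\cL=I+(I-TS)R
$$
is a compact perturbation of the identity on $X$. Choose an operator $\Pi$ of finite rank $r$ such that $\cL+\Pi$ is invertible. Let $\cP$ be the real span of the $r+1$ functions
$$
w(\xi)\big((\xi-\xi_0)(\xi-\bar\xi_0)\big)^{-m},\qquad m=1,\ldots,r+1 .
$$
Each $h\in\cP$ belongs to $C_0^{3/2}$ and has $Th\in X$.

For $k\in X$ and $h\in\cP$ of norm at most $\varepsilon$, consider the equation
\begin{equation}\label{eq-g}
g=\cC\cN(g,k)-SRk+h+g_0 .
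\end{equation}
By \eqref{eq-Nest}, the right side is a contraction on a ball of radius $C\varepsilon$ in $C_0^{3/2}$. The solution $g$ is Lipschitz in $(k,h)$, uniformly in $\varepsilon$, and equals $g_0$ at $(0,0)$. It satisfies $\dbar g=\cN(g,k)$, so it is analytic on $U_1$. Applying $T$ to \eqref{eq-g}, we obtain on $\Omega_4$
\begin{equation}\label{eq-reduce}
\cE(g)-\cE(g_0)+(1-\chi)k=\cL k+Th+\cR(k,h),
\end{equation}
where
$$
\cR(k,h)=T\cC\big(\cN(g,k)-\cN(0,k)\big)+\big(\cE(g)-Tg\big)-\big(\cE(g_0)-Tg_0\big).
$$
The left side of \eqref{eq-reduce} is analytic by \eqref{eq-analytic}, and hence so is $\cR(k,h)$. By \eqref{eq-Nest} and \eqref{eq-Eest}, $\cR$ takes values in $X$ and has Lipschitz constant $O(\varepsilon)$. Also $\cR(0,0)=0$. For $\|h\|\le\varepsilon^2$, the contraction principle therefore gives a solution $k=k(h)$ of
$$
(\cL+\Pi)k+Th+\cR(k,h)=0
$$
that is continuous in $h$ and has norm $O(\varepsilon^2)$. The corresponding function $g=g_h$ satisfies $\|g_h-g_0\|\le C\varepsilon^2$. Since $\chi=1$ on $\bbR$, \eqref{eq-reduce} becomes
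$$
\cE(g_h)=\cE(g_0)-\Pi k(h)\qquad\text{on }\bbR .
$$
A continuous map from a closed ball of $\bbR^{r+1}$ to $\bbR^r$ has a fiber of topological dimension at least one \citep[Theorem~VI~7]{hurewicz1941}, and such a fiber is uncountable. So $\Pi k(h)$ takes the same value for uncountably many $h$.

\smallskip
\emph{Step 4: distinctness.} By Lemma~\ref{lem-gap}(b), $\cN(g,k)$ vanishes on the disc $|\xi-\xi_*|<8\delta$. This disc lies in $U_8$, meets the interior of $U_0$, and contains $\xi_0$. By \eqref{eq-g}, $g_h-h$ extends analytically to it. If $g_h=g_{\tilde h}$ on $U_0$, then $h-\tilde h$ has no pole at $\xi_0$, and so $h=\tilde h$.
\end{proof}

\subsection{Construction of the Densities}\label{sec:finish}

\begin{proof}[Proof of Proposition~\ref{prop-main}]
For each $g$ of Lemma~\ref{lem-family}, put $\beta=\beta_0(1+g)^K$ and regard it as a function of $s$. These functions are distinct on $\Re s\ge0$, because the $g$ are small and distinct there. We have
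$$
\beta=\beta_0+K\varepsilon\,\Gamma(-a)\beta_0w+E,\qquad|E|\le C\varepsilon^2|w|\ \text{ on }U_1 .
$$
Both $\Gamma(-a)\beta_0w$ and $E$ belong to the Hardy space $H^2$ of the right half-plane and are integrable on the imaginary axis. By the Paley--Wiener theorem, they are the Laplace transforms of bounded continuous functions $\phi$ and $\phi_E$ on $[0,\infty)$. These are real by symmetry.

In the inversion integral for $\phi$, we move the contour to the rays $\arg s=\pm2\pi/3$. There $|\beta_0w|\le C|s|^a$, and $\beta_0w\sim s^a$ at zero. Hankel's formula for $1/\Gamma(-a)$ and dominated convergence give $\phi(t)\sim t^{-1-a}$ as $t\to\infty$.

In the $s$-plane, $U_1$ contains a disc around each $iv\ne0$ of radius proportional to $\min(|v|,1)$. By Cauchy's estimates, $|E^{(m)}(iv)|\le C_m\varepsilon^2|v|^{a-m}$ for all real $v\ne0$ and $m\ge0$. For $t\ge1$, split the inversion integral for $\phi_E$ by a smooth cutoff at $|v|=1/t$, and integrate the outer part by parts $m>a+1$ times. Both parts are $O(\varepsilon^2t^{-1-a})$. Also $\phi_E=O(\varepsilon^2)$ everywhere. So, with $f_0$ the gamma density, $\beta$ is the transform of
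$$
f(t)=f_0(t)+K\varepsilon\phi(t)+O\big(\varepsilon^2(1+t)^{-1-a}\big).
$$
Choose $t_0$ such that $\phi(t)\ge t^{-1-a}/2$ for $t\ge t_0$. For small $\varepsilon$, the second term makes $f$ positive on $[t_0,\infty)$. On $(0,t_0]$, it is positive because $f_0\ge f_0(t_0)>0$. Since $\beta-\beta_0=O(s^a)$ at zero and $a>n$, the function $f$ is a probability density with the same first $n$ moments as $f_0$. Its $L^1$ distance from $f_0$ is $O(\varepsilon)$.

It remains to compare the queues. The function $\beta^{1/K}=(1+s)^{-\gamma}(1+g)$ is continuous on $\Re s\ge0$, equals $1$ at zero, and has modulus in $(0,1]$. Let $\rho<1$. By Brouwer's theorem, each equation
$$
z=\omega^j\beta^{1/K}(\lambda(1-z))
$$
has a solution $z_j$ in the closed unit disc. These $K-1$ solutions are distinct and different from $1$, so they are the zeros in Lemma~\ref{lem-known}. Put $s_j=\lambda(1-z_j)$ and $y=\Xi(\log\lambda)\in\bbR$. The definition of $\tau_j$ gives $Y_j(\Xi(\log s_j))=y$. Hence, by \eqref{eq-E},
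$$
\sum_j\frac1{1-z_j}=\sum_j\frac\lambda{s_j}=\lambda\Big(\sum_jV(\sigma_j(y))+V'(y)\,\cE(g)(y)\Big).
$$
The right side is the same for all our $g$, and so are the first two moments. By \eqref{eq-Q}, the distributions are fee-equivalent.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Proof-of-Work Networks}

\citet{seo2026} calibrate $K$ as 2,922 for Bitcoin, 1,384 for Litecoin and 2,597 for Dogecoin, so our results apply to all three. Consider their scenarios. A constant block time and a block time with a positive mining gap fall under Proposition~\ref{prop-unique}(a). No other block distribution with the same mean reproduces their bids, even on a small interval of costs. The gamma distributions with shapes $0.2$, $1$ and $5$ fall under Proposition~\ref{prop-unique}(b). No other gamma or phase-type density with the same mean reproduces their bids.

Without a restriction on the form of the density, the shapes $0.2$ and $1$ are limits of distributions that fees cannot identify, by Proposition~\ref{prop-main}. They are also limits of distributions that fees do identify, since we may insert a short gap and rescale.

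\subsection{Erlang Arrivals}

Consider the first-come first-served E$_K$/G/1 queue with service time $B$, in which an interarrival time consists of $K$ exponential phases of rate $\lambda$. Its mean waiting time $W_E$ satisfies
$$
Q(\rho)=\lambda W_E+\frac{\lambda\,\bbE[B^2]}{2\mu}.
$$
Indeed, the last term is the mean number of arrivals since the latest block. By Spitzer's identity, the mean number that a block leaves behind is $\sum_{m\ge1}m^{-1}\bbE(A_1+\cdots+A_m-mK)^+$. If $Z$ is Poisson with mean $t$ and $Z'$ is a sum of $mK$ standard exponentials, then $\bbE(Z-mK)^+=\bbE(t-Z')^+$. This turns the series into Spitzer's series for $\lambda W_E$.

By the proof of Proposition~\ref{prop-equiv}, two service distributions with a common mean and finite variances thus have the same $W_E$ at all stable arrival rates exactly when they are fee-equivalent. Propositions~\ref{prop-unique} and~\ref{prop-main} therefore hold for this classical queue as well.

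\section{Conclusion}\label{sec:conclusion}

This paper has asked whether a change of the block distribution, at a fixed capacity and mean, must change the fee market. For $K\ge2$ and finite variance it must, if the distribution satisfies $\bbP(B\le t)=o(t^K)$. For $K\ge7$ it need not. Arbitrarily close to the exponential distribution, there are uncountably many distributions under which every user pays the same fee and expects the same delay at every load.

The results have limitations. The equivalent distributions are obtained by an existence argument, and they have power tails, although of any prescribed order. We have not determined whether the exponential distribution itself is equivalent to another one; Proposition~\ref{prop-unique}(b) excludes this only within a class of analytic densities. We also leave open whether uniqueness holds for all block distributions when $3\le K\le6$. For these capacities the leading index is the same at both ends, so our construction does not apply.

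\end{document}
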